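\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{\bf Remark}

\def\St{\mathcal{S}_T}
\def\Gt{\mathcal{G}_T}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\bu{\mathbf{u}}
\def\xh{\hat{\mathbf{x}}}
\def\nt{\mathbf{n}(t)}
\def\X{\mathcal{X}}
\def\px{\mathcal{P}_{\mathcal{X}}}
\def\gt{\gamma(t)}
\def\gmax{\bar{\gamma}}
\def\gmin{\underline{\gamma}}
\def\E{\mathbb{E}}
\def\Reg{\mathbf{Reg}_T}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}

\begin{document}
\title{A Short Proof of the Offline Regret Bound for Inexact Online Gradient Ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the regret bound of Nutalapati, Bedi, Rajawat, and Coupechoux for online trajectory optimization with noisy gradients. Their theorem controls the loss relative to the best offline trajectory through its squared path length, the variation of the gradients, and the gradient errors. We derive it from one scalar recursion. An exact gradient step contracts the signed utility gap to any point, so the gap to the offline trajectory can be followed directly from its initial value of zero. The proof gives explicit constants, permits a larger range of step sizes, and does not use feasibility of the iterates. It also avoids a step of the original argument that fails when the step size varies.
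\end{abstract}

\section{Introduction}
An agent that plans its trajectory online chooses each waypoint before it knows the future environment, often from a noisy measurement. A natural benchmark is the best trajectory that starts at the same location, obeys the same motion constraints, and is designed with hindsight. The utility lost relative to this benchmark is the offline regret. The main theorem of Nutalapati et al.\ \cite[Theorem 1]{nbrc} states that inexact online gradient ascent (IOGA) has expected offline regret $\mathcal{O}(\sqrt{T(\St+\Gt+E_T)})$ over $T$ slots. Here $\St$ measures the motion of the benchmark, $\Gt$ the variation of the gradients, and $E_T$ the noise.

The argument in \cite{nbrc} passes from utilities to distances and back. It uses offline optimality and feasibility of the iterates to eliminate the utilities from a summed inequality. It then bounds the squared distances between the two trajectories, applying the Peter--Paul inequality three times with jointly tuned parameters, and converts the result into regret. This paper works with the utility gap throughout.

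\noindent\textbf{Contributions:} We give (a) a short, self-contained proof of the full theorem, with no tracking estimate and no parameters to balance; (b) an explicit bound under weaker hypotheses, produced by the same proof; and (c) an example showing that the coefficient of the gradient variation must depend on the step size. The example plays no part in the proof.

Earlier work is discussed in Sec.~\ref{related}, and the setting is recalled in Sec.~\ref{problem}. The theorem and its entire proof are in Sec.~\ref{analysis}, followed by a conclusion in Sec.~\ref{conclusion}. The example is in the supplementary material.

\section{Related Work}\label{related}
The analysis in \cite{nbrc} extends that of \cite{d2d}, which treats device-to-device trajectories with exact gradients. Path length bounds for online gradient methods go back to \cite{zink}. For smooth and strongly convex losses, the usual approach is to contract the distance to the optimizer of the current slot, with exact \cite{mokhtari} or inexact \cite{bedi,dixit} gradients.

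Contraction of function values is also classical. Nesterov \cite{nesterov} obtains it by testing the quadratic model of a gradient step on the segment from the iterate to the optimizer, and \eqref{gain} below is an instance of his device. Karimi et al.\ \cite{karimi} obtain the factor $1-\mu/L$ under a proximal Polyak--\L{}ojasiewicz condition. In the online setting, Zhao and Zhang \cite{zhao} apply Nesterov's argument to a method with several gradient steps per slot. Closest to our proof is that of Kim et al.\ \cite[Theorem 4.1]{kim}, who unroll a recursion for the instantaneous regret of the inexact proximal gradient method with step $1/L$. Our recursion has the same form as theirs.

The online bounds in \cite{mokhtari,bedi,dixit,zhao,kim} compare against the optimizer of each slot. That benchmark dominates the offline trajectory, so these bounds also control the offline regret. However, they carry an additive term for the initial suboptimality, which remains even when all variations and errors vanish. The theorem of \cite{nbrc} has no such term. The observation made here is that the segment argument does not need an optimal endpoint, or even an endpoint better than the iterate. The recursion can therefore be run against the offline trajectory itself, for which the initial term is zero.

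\section{Trajectory Optimization Problem}\label{problem}
This section recalls the model and notation of \cite{nbrc}. All norms are Euclidean, and the dimension is immaterial.

\subsection{Offline Benchmark and IOGA}
Let $\X\subset\mathbb{R}^2$ be closed and convex, and fix a starting point $\mathbf{s}\in\X$. Given utilities $U_t$ and convex coupling constraints $g_t$, the offline trajectory $\{\x^\star(t)\}_{t=1}^T$ solves
\begin{equation}\label{offline}
\begin{aligned}
\max\quad &\textstyle\sum_{t=1}^T U_t(\x(t))\\
\text{s.t.}\quad & \x(1)=\mathbf{s},\quad \x(t)\in\X \quad (1\le t\le T),\\
& g_t(\x(t),\x(t+1))\le 0 \quad (1\le t<T).
\end{aligned}
\end{equation}
IOGA starts from $\xh(1)=\mathbf{s}$ and sets
\begin{equation}\label{ioga}
\xh(t+1)=\px\Big(\xh(t)+\tfrac{1}{\gt}\big[\nabla U_t(\xh(t))+\nt\big]\Big),
\end{equation}
where $\px$ is the projection onto $\X$, $\gt>0$ is the step-size parameter, and $\nt$ is the gradient error. Its offline regret is
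\begin{equation*}
\Reg:=\sum_{t=1}^T r_t,\qquad r_t:=U_t(\x^\star(t))-U_t(\xh(t)).
\end{equation*}
An individual gap $r_t$ may have either sign.

\subsection{Assumptions}
The following conditions are imposed in \cite{nbrc} for every $t$.
\begin{itemize}
\item[(A1)] \textbf{Strong concavity:} $U_t+\frac{\mu}{2}\norm{\cdot}^2$ is concave, with $\mu>0$.
\item[(A2)] \textbf{Smoothness:} $\nabla U_t$ is $L$-Lipschitz on $\X$.
\item[(A3)] \textbf{Bounded gradients:} $\norm{\nabla U_t}\le G$ on $\X$.
\item[(A4)] \textbf{Feasibility:} $g_t(\xh(t),\xh(t+1))\le0$.
\item[(A5)] \textbf{Error bound:} $\E\norm{\nt}^2\le\varepsilon_t^2<\infty$.
\end{itemize}
We use (A1) and (A2) in their standard form: for $\x,\z\in\X$,
\begin{align}
U_t(\z)-U_t(\x)&\le\ip{\nabla U_t(\x),\z-\x}-\tfrac{\mu}{2}\norm{\z-\x}^2,\label{upper}\\
U_t(\z)-U_t(\x)&\ge\ip{\nabla U_t(\x),\z-\x}-\tfrac{L}{2}\norm{\z-\x}^2.\label{lower}
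\end{align}
If $\X$ is a single point, the regret is zero. We exclude this case, so that \eqref{upper} and \eqref{lower} force $\mu\le L$. Adding \eqref{upper} to its copy with $\x$ and $\z$ exchanged, and using (A3), gives $\mu\norm{\z-\x}^2\le 2G\norm{\z-\x}$. Hence
\begin{equation}\label{diam}
\operatorname{diam}\X\le 2G/\mu.
\end{equation}

\subsection{Variations and Error}
For $1\le t<T$, write
\begin{align*}
p_t&:=\norm{\x^\star(t+1)-\x^\star(t)},\\
v_t&:=\max_{\x\in\X}\norm{\nabla U_{t+1}(\x)-\nabla U_t(\x)}.
\end{align*}
The three quantities that enter the bound are
\begin{equation*}
\St:=\sum_{t=1}^{T-1}p_t^2,\qquad \Gt:=\sum_{t=1}^{T-1}v_t^2,\qquad E_T:=\sum_{t=1}^{T}\varepsilon_t^2.
\end{equation*}

\section{Regret Bound and Analysis}\label{analysis}
Let $\gmin$ and $\gmax$ be constants, independent of $T$, such that $\gmin\le\gt\le\gmax$ for all $t$. Within this range, $\gt$ may depend on the noise in any way.

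\begin{thm}\label{main}
Suppose that (A1)--(A3) and (A5) hold and that $\gmin\ge L$. Then the iterates \eqref{ioga} satisfy
\begin{equation}\label{bound}
\E[\Reg]\le\frac{G\gmax}{\mu}\sqrt{T}\Big(\sqrt{\St}+\frac{2}{\mu}\sqrt{\Gt}+\frac{1}{\gmin}\sqrt{E_T}\Big).
\end{equation}
In particular, $\E[\Reg]=\mathcal{O}\big(\sqrt{T(\St+\Gt+E_T)}\big)$.
\end{thm}

The last assertion is the conclusion of \cite[Theorem 1]{nbrc}, where (A5) enters through the definition of $E_T$. That theorem also assumes (A4), and it requires $\gmax<2\gmin-L$, which implies $\gmin>L$. It is therefore contained in Theorem~\ref{main}.

\begin{IEEEproof}
Put $\theta:=\mu/\gmax\in(0,1]$. Fix $t<T$, write $\x:=\xh(t)$ and $\bu:=\x^\star(t)$, and let $\y:=\px(\x+\nabla U_t(\x)/\gt)$ be the update without noise. Completing the square shows that $\y$ maximizes
\begin{equation*}
q(\z):=\ip{\nabla U_t(\x),\z-\x}-\tfrac{\gt}{2}\norm{\z-\x}^2
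\end{equation*}
over $\X$. Since $\x+\theta(\bu-\x)\in\X$,
\begin{align}
U_t(\y)-U_t(\x)&\ge q(\y)\ge q(\x+\theta(\bu-\x))\nonumber\\
&=\theta\big[\ip{\nabla U_t(\x),\bu-\x}-\tfrac{\theta\gt}{2}\norm{\bu-\x}^2\big]\nonumber\\
&\ge\theta r_t.\label{gain}
\end{align}
The first inequality is \eqref{lower} with $\gt\ge L$, and the last is \eqref{upper} with $\theta\gt\le\mu$. Thus $U_t(\bu)-U_t(\y)\le(1-\theta)r_t$.

Now pass to the next slot. Projection is nonexpansive, so $\norm{\xh(t+1)-\y}\le\norm{\nt}/\gmin$. On $\X$, the function $U_{t+1}$ is $G$-Lipschitz and $U_{t+1}-U_t$ is $v_t$-Lipschitz. Using these facts in turn, with $\norm{\bu-\y}\le2G/\mu$ from \eqref{diam}, we get
\begin{align}
r_{t+1}&\le U_{t+1}(\bu)-U_{t+1}(\y)+G\big(p_t+\norm{\nt}/\gmin\big)\nonumber\\
&\le U_t(\bu)-U_t(\y)+Gb_t\nonumber\\
&\le(1-\theta)r_t+Gb_t,\label{rec}
\end{align}
where $b_t:=p_t+2v_t/\mu+\norm{\nt}/\gmin\ge0$.

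Both trajectories start at $\mathbf{s}$, so $r_1=0$. As $1-\theta\ge0$, iterating \eqref{rec} gives $r_t\le G\sum_{k<t}(1-\theta)^{t-1-k}b_k$. Summing the geometric series over $t$ yields
\begin{equation}\label{path}
\Reg\le\frac{G}{\theta}\sum_{t=1}^{T-1}\Big(p_t+\frac{2v_t}{\mu}+\frac{\norm{\nt}}{\gmin}\Big).
\end{equation}
Take expectations, use $\E\norm{\nt}\le\varepsilon_t$, and apply the Cauchy--Schwarz inequality to each of the three sums. This gives \eqref{bound}.
\end{IEEEproof}

\begin{rem}
The proof uses only that the benchmark lies in $\X$ and starts at $\mathbf{s}$. Thus \eqref{path} holds for all such trajectories and for every realization of the noise. If the environment reacts to the agent, so that $\St$ and $\Gt$ are random, then \eqref{bound} holds with $\E[\St]$ and $\E[\Gt]$ in their place, by Jensen's inequality. Assumption (A4) is needed only for the agent to be able to follow its own waypoints.
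\end{rem}

\begin{rem}\label{gap}
The proof in the arXiv version of \cite{nbrc} bounds $\sum_t\gt a_t$ from below, where $a_t=\ip{\xh(t+1)-\xh(t),\x^\star(t+1)-\xh(t)}$, and then divides by $\gmax$ to bound $\sum_t a_t$. Since $a_t$ can be negative, this is not justified when $\gt$ varies. The constants computed there would give $\sqrt{T\Gt}$ the coefficient $\sqrt{32}\,G/\mu$, whereas its coefficient in \eqref{bound} is proportional to $\gmax$. The supplementary example shows that this growth in $\gmax$ is unavoidable. The statement of \cite[Theorem 1]{nbrc} treats $\gmax$ as a constant and is unaffected.
\end{rem}

\section{Conclusion}\label{conclusion}
This paper derived the offline regret bound for IOGA from the recursion \eqref{rec}. In each slot the utility gap is at most $1-\mu/\gmax$ times the previous gap, plus one term each for the motion of the benchmark, the change of the utility, and the noise. Since the gap starts at zero, summing these terms proves the theorem for any bounded sequence of step-size parameters $\gt\ge L$.

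\section*{Supplementary Material}
\setcounter{subsection}{0}
This material supports Remark~\ref{gap} and is not needed for Theorem~\ref{main}.

\subsection{Dependence on the Step Size}
Take $\X=[0,1]$, viewed as a segment in the plane, with $\mathbf{s}=0$ and no noise. For integers $m\ge25$ and $K\ge1$, let $T=2mK+1$ and
\begin{equation*}
z_t=\sin^2\frac{\pi(t-1)}{2m},\qquad d_t=z_{t+1}-z_t.
\end{equation*}
Then $|d_t|\le\pi/(2m)$ and $|d_{t+1}-d_t|\le\pi^2/(2m^2)$. Set $\gt=6m$ if $d_t>0$ and $\gt=10m$ otherwise, and define
\begin{equation*}
w_t=z_t+\gt d_t,\qquad U_t(x)=w_tx-\tfrac12x^2.
\end{equation*}
The IOGA iterates are exactly $z_t$. Assumptions (A1)--(A3) hold with $\mu=L=1$ and $G=17$, and $\gmax=10m<2\gmin-L$. Since $\gt d_t$ is a $10m$-Lipschitz function of $d_t$, we have $|w_{t+1}-w_t|\le51/m$. Hence $\sqrt{T\Gt}\le51T/m$.

Let $g_t(x,x')$ be the distance from $(x,x')$ to the segment joining $(0,0)$ and $(z_t,z_{t+1})$. This function is convex, and (A4) holds. The feasible trajectories are those that vanish at $T$ and equal $\lambda_jz_t$ on each period $2mj<t\le2m(j+1)$, for some $\lambda_j\in[0,1]$.

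All sums below run over one period. We have $\sum z_t=m$, and so $m/2\le\sum z_t^2\le m$. Because $z_t$ rises from $0$ to $1$ and then falls back,
\begin{equation}\label{loop}
\tfrac12\textstyle\sum\gt(z_{t+1}^2-z_t^2)=\tfrac12(6m-10m)=-2m.
\end{equation}
Together with $2z_td_t\le z_{t+1}^2-z_t^2$, this gives $\sum w_tz_t\le-m$. The utility of period $j$ is
\begin{equation*}
\textstyle\lambda_j\sum w_tz_t-\frac12\lambda_j^2\sum z_t^2,
\end{equation*}
which is maximized only at $\lambda_j=0$. Thus $\St=E_T=0$, while IOGA loses at least $m/4$ per period. It follows that
\begin{equation*}
\Reg\ge\frac{T-1}{8}\ge\frac{\gmax}{8160}\sqrt{T\Gt}.
\end{equation*}
For each $m$ this holds at arbitrarily large horizons, and $\mu$, $L$, and $G$ do not depend on $m$.

\subsection{The Alternate Update Rule}
A separate claim in \cite[Eq.~(10)]{nbrc} is that $\Gt$ disappears from the bound if \eqref{ioga} uses $\nabla U_{t+1}$ in place of $\nabla U_t$. The same example shows that this claim fails for variable step sizes. Take $U_{t+1}(x)=w_tx-\frac12x^2$ and $U_1=U_2$, so that the modified iterates are again $z_t$. From \eqref{loop}, $\sum z_tz_{t+1}\le m$, and $2z_{t+1}d_t=z_{t+1}^2-z_t^2+d_t^2$, we obtain
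\begin{equation*}
\textstyle\sum w_tz_{t+1}\le m-2m+\frac52\pi^2<0.
\end{equation*}
The zero trajectory is again the unique offline optimum. Hence $\St=E_T=0$, although $\Reg\ge(T-1)/8$.

\end{document}
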